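\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Sharp Degree Exponents for $\ell_1$-Penalized Graph Estimation in
Incoherent, Well-Conditioned Conditional Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
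The graph of a conditional Gaussian graphical model with $p$ responses and $d$
covariates is commonly estimated by $\ell_1$-penalized likelihood. We study how
many observations this estimator needs when the design is fixed, mutual
incoherence holds, and the second moment matrix of all variables has eigenvalues
bounded away from zero and infinity. Let $\gamma$ bound the degrees of the
responses and let $h\ge\gamma$ bound those of the covariates. We show that
$O(\gamma^4h^2\log(p+d))$ observations suffice to recover the signed graph if its
edges have size at least $1/(\gamma h)$. For large $\gamma$ and
$p\ge\gamma^4h^2$, we construct a model with much stronger edges on which every
choice of the two tuning parameters fails with
$\gamma^4h^{2-O(1/\log\gamma)}\log p$ observations. The bounds agree up to a
constant when $h$ is at most a fixed power of $\gamma$. Hence the sample size
$\gamma^4\log(pd)$ stated by Luo, Liu and Wang (2019) cannot be lowered, and is
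not sufficient with the constants defined there. Without covariates the estimator
is the graphical lasso. Under the same assumptions its degree exponent is six:
$O(\gamma^6\log p)$ observations suffice, whereas $\gamma^{6-\epsilon}\log p$ do
not when $\gamma$ is large and $p\ge\gamma^{C/\epsilon}$.
\end{abstract}

\section{Introduction}

Penalized likelihood is a standard tool for learning conditional relationships
among many variables. In the Gaussian graphical model (GGM) it leads to the
graphical lasso (Yuan and Lin 2007, Friedman, Hastie and Tibshirani 2008). The
conditional Gaussian graphical model (cGGM) describes $p$ responses given $d$
covariates whose distribution is left free. Its penalized likelihood is again a
convex problem (Sohn and Kim 2012, Wytock and Kolter 2013, Yuan and Zhang 2014).
Luo, Liu and Wang (2019) combined the cGGM with a smoothing spline model for the
covariates. In their procedure, this convex problem selects every edge that
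touches a response.

Guarantees for edge selection rest on mutual incoherence, also called the
irrepresentable condition. Without it the graphical lasso can be inconsistent on
four variables (Meinshausen 2008). Under it, Ravikumar, Wainwright, Raskutti and
Yu (2011) used the primal-dual witness method of Wainwright (2009) to obtain a
sample size of order $\gamma^2\log p$, where $\gamma$ is the maximum degree. Their
experiments on stars suggested that this might be conservative. The constant in
their bound involves the $\ell_\infty$ operator norms of the covariance matrix and
of an inverse Hessian. The first of these can grow like a power of $p$ even on a
well-conditioned tree of bounded degree. Wytock and Kolter (2013) adapted the
argument to the cGGM. Theorem~1 of Luo et al.\ (2019) states that a sample size of
order $\gamma^4\log(pd)$ excludes all false edges. That statement has two notable
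features. Its $\gamma$ bounds only the degrees of the responses, so covariates may
be hubs. Its constants are largest matrix entries, which stay bounded in any
well-conditioned model. It therefore raises the question of what incoherence and
bounded eigenvalues alone can guarantee.

Other results do not answer this question. Yuan and Zhang (2014) bound the
Frobenius error of the cGGM estimator in terms of the total number of edges. Ren,
Sun, Zhang and Zhou (2015), Loh and Wainwright (2017), and Misra, Vuffray and
Lokhov (2020) recover the graph without incoherence, but with different
estimators. We know of no earlier matching bounds for the penalized likelihood
estimator under these two assumptions alone.

We show that the answer involves a second degree $h\ge\gamma$, which bounds the
number of responses adjacent to one covariate. For a fixed design, a sample size
of order
\[
\gamma^4h^2\log(p+d)
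\]
excludes false edges and finds all edges of size at least $1/(\gamma h)$. For
large $\gamma$ and $p\ge\gamma^4h^2$ this order is also necessary in the worst
case, up to a factor $h^{O(1/\log\gamma)}$. The factor is a constant when $h$ is
polynomial in $\gamma$. The lower bound holds even if an oracle chooses both
tuning parameters after seeing the data, and even if every edge has size at least
a constant times $(\gamma h)^{-1/2}$. A second example shows that the degree
exponent of the graphical lasso under the same assumptions is exactly six.

The obstruction is the square of the shrinkage bias. A penalty $\lambda$ moves the
fitted moment on each edge by about $\lambda$. In our examples this changes the
parameter by about $\gamma\sqrt h\,\lambda$ in spectral norm, which is the largest
order that incoherence allows. The change creates a fitted covariance of order
$\gamma^2h\lambda^2$ between two independent responses. Incoherence is a first
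order condition and does not control this term. A false edge appears once the
term exceeds $\lambda$, while sampling noise keeps $\lambda$ above
$\sqrt{\log p/n}$.

Section~2 reviews the model and the estimator, Section~3 states the results, and
Section~4 describes the examples. The appendices contain all proofs.

\section{Graph Estimation with the cGGM}

\subsection{The Model and Its Moment Matrix}

Let $X$ be a fixed $n\times d$ design with $S_{xx}=X^TX/n$ positive definite. The
rows of the $n\times p$ response matrix $Y$ are independent. A row with covariate
vector $x$ has distribution $\mathrm N(-\Lambda^{-1}\Theta^Tx,\Lambda^{-1})$. We
collect the parameters in the $(d+p)\times p$ matrix $\Gamma=(\Theta^T,\Lambda)^T$,
whose true value is $\Gamma_0$. The edges are the nonzero entries of $\Theta$ and
the nonzero off-diagonal entries of $\Lambda$. The size of an edge is its absolute
value. The case $d=0$ is the GGM.

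With $B=-\Theta\Lambda^{-1}$, define the moment matrix
\[
V(\Gamma)=\begin{pmatrix}S_{xx}&S_{xx}B\\ B^TS_{xx}&\Lambda^{-1}+B^TS_{xx}B\end{pmatrix}.
\]
It is the covariance matrix that all $d+p$ variables would have if the covariates
were $\mathrm N(0,S_{xx})$. The sample matrix $V_n=(X,Y)^T(X,Y)/n$ has blocks
$S_{xx}$, $S_{xy}$, $S_{yy}$ and expectation $V_0=V(\Gamma_0)$. Direct
multiplication gives
\begin{equation}\label{eq:identity}
V(\Gamma)\,\Gamma=\begin{pmatrix}0\\ I\end{pmatrix}\qquad\text{for every }\Gamma.
\end{equation}

\subsection{Penalized Likelihood Estimation}

For $\lambda_2,\lambda_3>0$, the estimator $\hat\Gamma$ of Luo et al.\ (2019)
minimizes
$l(\Gamma)+\lambda_2\sum_{u\ne v}|\Lambda_{uv}|+\lambda_3\sum_{u,v}|\Theta_{uv}|$
over $\Theta$ and $\Lambda\succ0$, where
\[
l(\Gamma)=-\log|\Lambda|+\tr\big(S_{yy}\Lambda+2S_{xy}^T\Theta
+\Lambda^{-1}\Theta^TS_{xx}\Theta\big).
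\]
The penalized objective is almost surely coercive. The second derivative of $l$ in
the direction $(\Delta_\Theta,\Delta_\Lambda)$ is
\[
\tr\{(\Lambda^{-1}\Delta_\Lambda)^2\}
+2\tr\{S_{xx}(\Delta_\Theta+B\Delta_\Lambda)\Lambda^{-1}(\Delta_\Theta+B\Delta_\Lambda)^T\},
\]
so $l$ is strictly convex and $\hat\Gamma$ is unique. The gradient is
\begin{equation}\label{eq:gradient}
\nabla_\Theta l=2\{V_n-V(\Gamma)\}_{xy},\qquad
\nabla_\Lambda l=\{V_n-V(\Gamma)\}_{yy}.
\end{equation}
It is strictly monotone. Therefore \emph{two parameters supported on a common set
are equal if their moment matrices agree on that set}.

For a response $u$, put $\lambda_{uu}=0$, put $\lambda_{vu}=\lambda_2$ if $v$ is
another response, and put $\lambda_{vu}=\lambda_3/2$ if $v$ is a covariate. The
optimality conditions are
\begin{equation}\label{eq:kkt}
|V(\hat\Gamma)_{vu}-V_{n,vu}|\le\lambda_{vu},\qquad
V(\hat\Gamma)_{vu}-V_{n,vu}=\lambda_{vu}\sign(\hat\Gamma_{vu})
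\ \text{ if }\hat\Gamma_{vu}\ne0.
\end{equation}
We say that $\hat\Gamma$ \emph{recovers the signed graph} if
$\sign(\hat\Gamma)=\sign(\Gamma_0)$.

\section{Theoretical Analysis}

\subsection{Notation and Assumptions}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
$\norm{\cdot}_\infty$ for the largest absolute entry. Let $S$ be the support of
$\Gamma_0$, including the diagonal of $\Lambda_0$, and let $\bar S$ be its
complement. Let $\cS$ be the space of $(d+p)\times p$ matrices that are supported
on $S$ and have a symmetric lower block. For a direction $\Delta$, let $H_0\Delta$
and $\dot V$ denote the derivatives of $\nabla l$ and $V$ at $\Gamma_0$. By
\eqref{eq:gradient}, the blocks of $H_0\Delta$ are $-2\dot V_{xy}$ and
$-\dot V_{yy}$, while $\dot V_{xx}=0$.

\begin{assumption}[Degrees]\label{as:degree}
Each column of $\Gamma_0$ has at most $\gamma$ nonzero entries and each row has at
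most $h$, where $h\ge\gamma$.
\end{assumption}

\begin{assumption}[Mutual incoherence]\label{as:incoherence}
For some $\alpha\in(0,1)$ and all $\Delta\in\cS$,
$\norm{(H_0\Delta)_{\bar S}}_\infty\le(1-\alpha)\norm{(H_0\Delta)_S}_\infty$.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{as:eigen}
The eigenvalues of $V_0$ lie in $[1/M,M]$.
\end{assumption}

Assumption~\ref{as:incoherence} is the usual bound on the $\ell_\infty$ operator
norm of $H_{0,\bar SS}H_{0,SS}^{-1}$, with $\Lambda$ treated as a symmetric
matrix. Assumption~\ref{as:eigen} implies the restricted convexity and eigenvalue
assumptions of Luo et al.\ (2019). It requires $d\le n$, as does their use of
$H_0^{-1}$. When $d=0$ we take $h=\gamma$.

\subsection{A Sufficient Sample Size}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:degree}--\ref{as:eigen} hold. There are
$C_1,c_1>0$, depending only on $\alpha$ and $M$, with the following property. If
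$\lambda_2=\lambda_3=\lambda$ and
\[
C_1\sqrt{\log(p+d)/n}\le\lambda\le c_1/(\gamma^2h),
\]
then with probability at least $1-1/(p+d)$:
\begin{enumerate}
\item $\hat\Gamma$ has no edge outside $S$;
\item every column of $\hat\Gamma-\Gamma_0$ has Euclidean norm at most
$2M^2\gamma\lambda$;
\item $\hat\Gamma$ recovers the signed graph if all edges have size at least
$1/(\gamma h)$.
\end{enumerate}
Such a $\lambda$ exists as soon as $n\ge(C_1/c_1)^2\gamma^4h^2\log(p+d)$.
\end{theorem}

\noindent\textbf{Remark 1:} No $\ell_\infty$ operator norm of a covariance matrix
or of an inverse Hessian enters the constants. For the graphical lasso the sample
size is $O(\gamma^6\log p)$.

\subsection{Necessary Sample Sizes}

The next theorem is our main result.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $M,\gamma_0,C_2,c_2>0$ such that the following
holds for all integers $\gamma_0\le\gamma\le h$ and $p\ge\gamma^4h^2$. There are
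$d\le\gamma^4h$, a matrix $S_{xx}$ and a parameter $\Gamma_0$ that satisfy
Assumptions~\ref{as:degree}--\ref{as:eigen}, with all edges of size at least
$c_2/\sqrt{\gamma h}$. For every design with this $S_{xx}$ and
\[
\max\{d,\gamma\log p\}\le n\le\gamma^4h^{2-C_2/\log\gamma}\log p,
\]
with probability at least $1-2/p$:
\begin{enumerate}
\item there is no pair $(\lambda_2,\lambda_3)$ for which $\hat\Gamma$ recovers the
signed graph;
\item $\hat\Gamma$ has an edge outside $S$ whenever
$\max\{\lambda_2,\lambda_3,\sqrt{\log p/n}\}\le c_2\gamma^{-3/2}h^{-1/2}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 2:} i) If $h\le\gamma^k$, then
$h^{-C_2/\log\gamma}\ge e^{-C_2k}$. Theorems~\ref{thm:upper} and~\ref{thm:lower}
then agree up to a constant depending on $\alpha$ and $k$.

\noindent ii) Given $\epsilon>0$, fix a large $\gamma$, let $h\to\infty$ and take
$p=\gamma^4h^2$. The estimator then fails at a sample size above $p^{1-\epsilon}$.
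So no function of $\gamma$ times $\log(pd)$ is sufficient under
Assumptions~\ref{as:incoherence} and~\ref{as:eigen}.

\medskip
\noindent\textbf{Remark 3:} Theorem~1 of Luo et al.\ (2019) does not hold with its
constants as defined. In our example $C_\sigma$, $C_\Sigma$, $C_\Theta$,
$1/C_\Theta$, $C_X$ and $\kappa_H$ are bounded in terms of $\alpha$. For
$\kappa_H$, this follows by taking Frobenius norms in \eqref{eq:linear} below. Take
$n=\lfloor\gamma^4h^{3/2}\log p\rfloor$ with $\gamma$ large. Their sample size
condition is met and their tuning parameter has order $\gamma^{-2}h^{-3/4}$, yet
part~2 gives a false edge. The gap is in their Lemmas~3 and~4, which use largest
entries in place of operator norms. Our examples do not contradict bounds stated
with operator norms, such as that of Ravikumar et al.\ (2011), because those norms
are large here.

\medskip
Theorem~\ref{thm:lower} uses the freedom to choose $S_{xx}$. With a more involved
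construction, the covariates can be replaced by a sparse network of responses.

\begin{theorem}\label{thm:glasso}
Let $d=0$. For every $\alpha\in(0,1)$ there are $M,C_3,c_3>0$ such that the
following holds for all $\epsilon\in(0,1)$, $\gamma\ge\gamma_0(\alpha,\epsilon)$
and $p\ge\gamma^{C_3/\epsilon}$. There is a precision matrix $\Lambda_0$ that
satisfies Assumptions~\ref{as:degree}--\ref{as:eigen}, with all edges of size at
least $c_3/\gamma$. If
\[
\gamma\log p\le n\le\gamma^{6-\epsilon}\log p,
\]
then with probability at least $1-2/p$ the graphical lasso recovers the signed
graph for no value of $\lambda_2$. On the same event it has a false edge whenever
$\max\{\lambda_2,\sqrt{\log p/n}\}\le c_3\gamma^{-2}$.
\end{theorem}

\noindent\textbf{Remark 4:} i) The lower bounds concern this estimator and are not
minimax bounds. For example, Theorem~3 of Ren et al.\ (2015) gives an estimator
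with entrywise error $O(\max\{\gamma\log p/n,\sqrt{\log p/n}\})$ under bounded
eigenvalues, when $\gamma\log p/n$ is small. Thresholding it recovers the graph of
Theorem~\ref{thm:glasso} from $O(\gamma^2\log p)$ observations.

\noindent ii) We do not know whether the factors $h^{C_2/\log\gamma}$ and
$\gamma^\epsilon$ can be removed. The constants are not optimized, and our
$\gamma_0$ is very large.

\section{Construction of the Examples}

Throughout, $a>0$ is a small constant depending only on $\alpha$. The integers
$q\le m$ are powers of two, and $q$ exceeds a large constant $q_0$. They play the
roles of $\gamma$ and $h$. From now on, constants implied by $O(\cdot)$ are
absolute. We write $[q]=\{1,\dots,q\}$.

\subsection{Amplifiers}

An \emph{amplifier} is a model made of two trees, an input block, and tags.

\paragraph{Trees.} Let $\cT$ be a tree with root $o$ and all leaves at depth
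$s+2$, where $s\ge2$. The number of children of the root is a power of two in
$[2,q]$. Every other vertex that is not a leaf has $q$ children. Let $\cJ$ be the
set of vertices at depth $s$, ordered from left to right. Any power of two above
$q$ can serve as $|\cJ|$. The leaf $(j,k,l)$ is the $l$th child of the $k$th child
of $j\in\cJ$.

Put a Gaussian Markov process with unit variances on $\cT$. A vertex with $q'$
children has correlation $a/\sqrt{q'}$ with each child, and we write
$\rho=a/\sqrt q$. Let $\cT'$ be an independent copy with root $o'$. The variables
of $\cB=\cT\cup\cT'$ are responses, with covariance matrix $\Sigma_B$.

For a vertex $t\in\cT$ of depth less than $s$, let $\cJ(t)$ be the set of its
descendants in $\cJ$. For $\omega:\cJ\to[0,\infty)$ define
\[
\norm{\omega}_\cT=\max_t\,|\cJ(t)|^{-1/2}\sum_{j\in\cJ(t)}\omega(j).
\]
In particular, $\omega(j)\le\sqrt q\,\norm{\omega}_\cT$.

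\paragraph{Input block and links.} The input block $\cA$ consists either of
covariates with second moment matrix $\Sigma_A$, or of centered Gaussian responses
with covariance matrix $\Sigma_A$. The law of the trees does not depend on it. We
call $\cA\cup\cB$ the \emph{core} and put $\Sigma=\diag(\Sigma_A,\Sigma_B)$.

The block contains disjoint sets $\cI$ and $\cR$. Certain pairs in
$\cA\times\cT$ are called \emph{links} and written $x\sim w$:
\begin{itemize}
\item Each $j\in\cJ$ is linked to $q$ elements of $\cI$, and each element of $\cI$
is linked to $m$ elements of $\cJ$.
\item Each $j\in\cJ$ has a set $\cR_j\subset\cR$ that is a disjoint union of sets
$\cR_{j1},\dots,\cR_{jq}$ of size $q$. The leaf $(j,k,l)$ is linked to all of
$\cR_{jl}$. Each element of $\cR$ lies in $m/q$ of the sets $\cR_j$.
\end{itemize}
The same links join $\cA$ to $\cT'$. The set of all links is $\cL$.

\paragraph{Tags.} For each link $x\sim w$ add a response
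\[
am^{-1/2}Z_x+aq^{-1/2}Z_w+\varepsilon_{xw},
\]
where $Z_x,Z_w$ are the linked variables and the $\varepsilon_{xw}$ are
independent standard normals. The tag turns the link into an edge with
$\Gamma_{0,xw}=a^2/\sqrt{qm}>0$, although $V_{0,xw}=0$. By \eqref{eq:kkt}, an
estimate with the correct signs is biased upward on every link.

\paragraph{Conditions on the input block.} For $v\in\cA$ and $j\in\cJ$ put
\[
\phi_v(j)=\sum_{i\sim j}|\Sigma_{vi}|,\qquad
\psi_v(j)=\sum_{r\in\cR_j}|\Sigma_{vr}|.
\]
We require the following, for some $\kappa>0$.
\begin{enumerate}
\item[(H1)] $\norm{\Sigma_A-I}\le a$.
\item[(H2)] $\sum_{x\sim w,\,x\ne v}|\Sigma_{vx}|\le a$ for all $v\in\cA$ and
$w\in\cT$.
\item[(H3)] $\norm{\sqrt q\,\phi_v+\psi_v}_\cT\le3$ for all $v\in\cA$. If
$v\not\sim j$, then $\sqrt q\,\phi_v(j)\le a$ and $\psi_v(j)\le2$.
\item[(H4)] $|\Sigma_{ir}+\kappa q^{-2}|\le a\kappa q^{-2}$ whenever $i\sim j$ and
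$r\in\cR_j$.
\item[(H5)] If $\cA$ consists of responses, the graph of $\Sigma_A^{-1}$ has
degree at most $2q+1$. Moreover, let $D$ be supported on the support of
$\Sigma_A^{-1}$, and let the entries of $\Sigma_AD\Sigma_A$ on that support be at
most $1$ in size. Then its other entries are at most $a$ in size, and
$\norm{D}\le6q$.
\end{enumerate}
The \emph{gain} of the amplifier is
\begin{equation}\label{eq:gain}
g=\tfrac14a^{2s+4}\kappa^2qm.
\end{equation}
Conditions (H3) and (H4) force $\kappa=O(\sqrt q)$. Our first block attains this
order and our second nearly does. Both use cancellation between entries of
opposite sign to keep (H1).

\subsection{An Input Block of Covariates}\label{sec:plane}

Label $\cJ$ in lexicographic order by
\[
(z_1,e,z_2,c)\in\mathbb F_q\times[m/q]\times\mathbb F_q\times[m],
\]
so that $|\cJ|=qm^2$. We call $z=(z_1,z_2)$ the point of the vertex and $c$ its
copy. Let $\cI$ consist of the pairs $(\ell,c)$, where $\ell$ is a nonvertical line
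in $\mathbb F_q^2$. Link $(\ell,c)$ to the vertices of copy $c$ whose point lies on
$\ell$. Let $\cR$ consist of the triples $(z,c,\tau)$ with $\tau\in[q]^2$. The set
$\cR_{jl}$ contains those with $\tau_2=l$ and with the point and copy of $j$.

Take $\cA=\cI\cup\cR$. The matrix $\Sigma_A$ has unit diagonal. Its only other
nonzero entries are
\[
\Sigma_{(\ell,c),(z,c,\tau)}=-aq^{-3/2}\big(\one\{z\in\ell\}-1/q\big)
\]
and their transposes. Appendix~A verifies the conditions with $\kappa=a\sqrt q$.

\subsection{An Input Block of Responses}\label{sec:cayley}

Fix $\eta\in(0,1/70]$, and let $q_0$ depend on $\eta$ as well. Put
\[
m=q,\qquad b=q^{-\eta},\qquad L=\lceil10/\eta\rceil,\qquad
d_0=21L\log_2q,\qquad G=\mathbb F_2^{d_0}.
\]
Choose disjoint sets $\Xi_0$ and $\Xi_\tau$, $\tau\in[q]^2$, each containing $q$
elements of $G$, which we call generators. We require two properties.
\begin{enumerate}
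\item[(G1)] No nonempty set of at most $5L$ generators sums to zero.
\item[(G2)] $|\sum_{\xi\in\Xi_\tau}\chi(\xi)-\sum_{\xi\in\Xi_0}\chi(\xi)|
\le4\sqrt{qd_0}$ for every $\tau$ and every character $\chi$ of $G$.
\end{enumerate}
As for the random Cayley graphs of Alon and Roichman (1994), independent uniform
generators work. Indeed, (G1) fails with probability at most
$q^{20L}2^{-d_0}=q^{-L}$. The difference in (G2) is zero for the trivial
character. By Hoeffding's inequality for the other characters, (G2) fails with
probability at most $2q^22^{d_0}e^{-4d_0}$.

Let $\mathcal U$ be the $q$-ary tree of depth two, with root $\emptyset$ and leaves
$\tau\in[q]^2$. Give each leaf a barred twin $\bar\tau$. Define a weighted graph on
the pairs $(z,t)$, where $z\in G$ and $t$ is a vertex of $\mathcal U$ or a twin.
\begin{itemize}
\item \emph{Tree edges} of weight $b/\sqrt q$ join $(z,t)$ to $(z,t')$ when $t$ and
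$t'$ are adjacent in $\mathcal U$.
\item \emph{Cross edges} join $(z,\bar\tau)$ to $(z+\xi,\tau)$. The weight is
$-b/\sqrt q$ for $\xi\in\Xi_0$ and $b/\sqrt q$ for $\xi\in\Xi_\tau$.
\end{itemize}
Let $K$ be the weighted adjacency matrix. The block $\cA$ consists of $q|G|$
independent copies of the Gaussian vector with precision matrix $I-K$.

Label $\cJ$ in lexicographic order by $(z,c)\in G\times[q|G|]$. The vertex
$j=(z,c)$ is linked to the variables $(z+\xi,\emptyset)$, $\xi\in\Xi_0$, of copy
$c$. The set $\cR_{jl}$ consists of the variables $(z,\bar\tau)$ of copy $c$ with
$\tau_2=l$. Here $s=42L+1$. Appendix~A verifies the conditions with
$\kappa=b^3\sqrt q$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders.
\emph{Random Structures and Algorithms} 5, 271--284.
\item Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse
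covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 432--441.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without
incoherence: a case for nonconvex regularization. \emph{Annals of Statistics} 45,
2455--2482.
\item Luo, R., Liu, A. and Wang, Y. (2019). Combining smoothing spline with
conditional Gaussian graphical model for density and graph estimation.
arXiv:1904.00204.
\item Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model
selection. \emph{Statistics and Probability Letters} 78, 880--884.
\item Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic
optimal learning of Gaussian graphical models. \emph{Conference on Learning
Theory}. arXiv:1703.04886.
\item Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011).
High-dimensional covariance estimation by minimizing $\ell_1$-penalized
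log-determinant divergence. \emph{Electronic Journal of Statistics} 5, 935--980.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality
and optimalities in estimation of large Gaussian graphical models. \emph{Annals of
Statistics} 43, 991--1026.
\item Sohn, K.-A. and Kim, S. (2012). Joint estimation of structured sparsity and
output structure in multiple-output regression via inverse-covariance
regularization. \emph{International Conference on Artificial Intelligence and
Statistics}.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory} 55, 2183--2202.
\item Wytock, M. and Kolter, J. Z. (2013). Sparse Gaussian conditional random
fields: algorithms, theory, and application to energy forecasting.
\emph{International Conference on Machine Learning}.
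\item Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian
graphical model. \emph{Biometrika} 94, 19--35.
\item Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model
estimation. \emph{IEEE Transactions on Information Theory} 60, 1673--1687.
\end{list}

\section*{Appendix A\quad Verification of the Input Blocks}

One observation serves both blocks. Suppose that $|\cJ|=qN^2$, and cut $\cJ$ into
$N$ consecutive intervals of length $qN$. If a set $Q$ has one element in each
interval, then
\begin{equation}\label{eq:spread}
\norm{\one_Q}_\cT\le q^{-1/2}.
\end{equation}
Indeed, $\cJ(t)$ is a dyadic interval of some length $n_t\in[q,qN^2]$. It
therefore contains at most $\max\{1,n_t/(qN)\}\le\sqrt{n_t/q}$ elements of $Q$.

\begin{lemma}\label{lem:plane}
The block of Section~\ref{sec:plane} satisfies (H1)--(H4) with $\kappa=a\sqrt q$.
\end{lemma}

\begin{proof}
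The rows of the matrix $(\one\{z\in\ell\}-1/q)_{\ell,z}$ have inner products
$|\ell\cap\ell'|-1$. Their Gram matrix is block diagonal, with one block
$qI-\one\one^T$ for each slope. So the matrix has norm $\sqrt q$. Repeating each
column $q^2$ times multiplies the norm by $q$, which gives (H1).

Every off-diagonal entry of $\Sigma_A$ is at most $aq^{-3/2}$ in size, and at most
$aq^{-5/2}$ when $z\notin\ell$. This gives (H2) and the second half of (H3).
Condition (H4) holds because $1/q\le a$.

For $i\in\cI$ in copy $c$, let $Q_i=\{j:i\sim j\}$. This set has one element for
each value of $(z_1,e)$, so \eqref{eq:spread} applies with $N=m$. The set $\cJ_c$
of all vertices of copy $c$ is a union of $q$ such sets, so
$\norm{\one_{\cJ_c}}_\cT\le\sqrt q$. For $v=i$,
\[
\phi_v=\one_{Q_i},\qquad \psi_v\le\sqrt q\,\one_{Q_i}+q^{-1/2}\one_{\cJ_c}.
\]
For $v=(z,c,\tau)$, choose any $i=(\ell,c)$ with $z\in\ell$. Two distinct points
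lie on at most one common line, so
\[
\sqrt q\,\phi_v\le\one_{Q_i}+2q^{-1}\one_{\cJ_c},\qquad\psi_v\le\one_{Q_i}.
\]
In both cases
$\sqrt q\,\phi_v+\psi_v\le2\sqrt q\,\one_{Q_i}+q^{-1/2}\one_{\cJ_c}$, which gives
the first half of (H3).
\end{proof}

For the second block, let $|z|$ be the least number of generators with sum $z$.
Let $\dist$ be the distance in $\mathcal U$, with $\bar\tau$ placed at $\tau$. For
$v=(z,t)$ and $v'=(z',t')$ put
\[
\delta(v,v')=\dist(t,t')+|z+z'|.
\]
Constants $C_L$ depend only on $L$, so that $C_Lb\to0$ as $q\to\infty$.

\begin{lemma}[Counting walks]\label{lem:walks}
Let $k\le2L+1$, and suppose that a walk of length $k$ joins $v$ to $v'$.
\begin{enumerate}
\item There are at most $C_Lq^{(k-\delta(v,v'))/2}$ such walks.
\item $|z+z'|$ is odd if and only if exactly one endpoint is barred. In particular
$\delta(v,v')\ge1$ if $v\ne v'$.
\item If the shortest representation of $z+z'$ uses an element of $\Xi_\tau$ with
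$\tau\in[q]^2$, then part~1 holds with $\dist(t,t')$ replaced by
$\dist(t,\tau)+\dist(\tau,t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Classify each step as a cross step, a tree step toward $t'$, or a tree step away
from $t'$. There are at most $3^k$ patterns. Fix one with $k_1$ tree steps and
$k_2$ cross steps. Steps toward $t'$ are forced. There are
$\{k_1-\dist(t,t')\}/2$ steps away from $t'$, each with at most $q+1$ choices.

The generators used by the cross steps sum to $z+z'$. By (G1), those used an odd
number of times are exactly the generators in the shortest representation of
$z+z'$. Hence $k_2\equiv|z+z'|\pmod2$, and at most $(k_2-|z+z'|)/2$ other
generators occur. The first use of one of these has at most $2q$ choices. Every
other cross step has at most $k$ choices. This proves part~1.

Part~2 follows because the cross steps are exactly the steps between barred and
unbarred vertices. In part~3 the walk must visit $\tau$. Fix the time of one such
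visit, and count the tree steps before and after it separately.
\end{proof}

\begin{lemma}\label{lem:cayley}
The block of Section~\ref{sec:cayley} satisfies (H1)--(H5) with
$\kappa=b^3\sqrt q$.
\end{lemma}

\begin{proof}
We work within one copy. The tree edges contribute at most $2b$ to $\norm K$. The
cross edges form a direct sum over $\tau$ of convolution operators on $G$, which
by (G2) have norm at most $4b\sqrt{d_0}$. Thus $\norm K\le\sqrt b$ for large $q$.
This gives (H1), and it gives
\begin{equation}\label{eq:tail}
\Big\lVert\Sigma_A-\sum_{k=0}^LK^k\Big\rVert\le q^{-4}.
\end{equation}
By Lemma~\ref{lem:walks}, $|(K^k)_{vv'}|\le C_Lb^kq^{-\delta(v,v')/2}$ for
$k\le L$.

\emph{Condition (H4).} If $i\sim j$ and $r\in\cR_j$, then $\delta(i,r)=3$. There is
exactly one walk of length three between them, and no shorter one. Its weight is
$-b^3q^{-3/2}$. All other contributions total at most $C_Lb^4q^{-3/2}+q^{-4}$.

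\emph{Conditions (H2) and (H3).} By translation, assume that $j$ has group
coordinate $0$. Let $v=(z,t)$. If no walk of length at most $L$ joins $v$ to
$\cR_j$ or to a variable linked to $j$, then \eqref{eq:tail} gives
$\phi_v(j)\le q^{-3}$ and $\psi_v(j)\le q^{-2}$.

Otherwise $|z|\le L+1$. By Lemma~\ref{lem:walks} and (G1), $|z|$ is odd if $v$ is
unbarred. By (G1), at most $|z|$ elements $\xi\in\Xi_0$ have $|z+\xi|=|z|-1$, and
the others have $|z+\xi|=|z|+1$. Also
\[
\sum_\tau q^{-\dist(t,\tau)/2}\le3q^{1-\dist(t,\emptyset)/2}.
\]
With $\sigma=|z|+\dist(t,\emptyset)$ we obtain
\begin{align*}
\phi_v(j)&\le\one\{v\sim j\}+C_Lb\,q^{(1-\sigma)/2}+q^{-3},\\
\psi_v(j)&\le\one\{v\in\cR_j\}+C_Lb\,q^{(2-\sigma)/2}+q^{-2}.
\end{align*}
The indicators come from the term $K^0=I$.

We have $\sigma\ge2$ unless $v=(\xi,\emptyset)$ for a generator $\xi$, in which
case $\sigma=1$. If $\xi\in\Xi_0$, then $v\sim j$. If $\xi\in\Xi_\tau$, part~3 of
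Lemma~\ref{lem:walks} improves the two middle terms to $C_Lbq^{-2}$ and
$C_Lbq^{-3/2}$. This proves the second half of (H3), and (H2) for $w=j$.

For a leaf $w$ below $j$, condition (H2) follows from the bound on $\psi_v(j)$ if
$v\not\sim j$, and from (H4) if $v\sim j$. Finally, $\sqrt q\,\phi_v+\psi_v$ is at
most $3\sqrt q$ and vanishes outside one copy. So \eqref{eq:spread} with $N=|G|$
gives the first half of (H3).

\emph{Condition (H5).} The degree bound is clear. Let $\norm{D}_\circ$ be the
largest of the numbers $|D_{vv'}|$, $v\ne v'$, and $|D_{vv}|/\sqrt q$. Suppose that
$D$ has the stated support and $\norm D_\circ=1$, so that $\norm D\le3q$. Let
$k,k'\le L$ with $k+k'\ge1$. Apply Lemma~\ref{lem:walks} with length $k+k'+1$ to
the off-diagonal part of $D$, and with length $k+k'$ to its diagonal part. This
gives
\[
|(K^kDK^{k'})_{vv'}|\le C_Lb\,q^{(1-\delta(v,v'))/2}.
\]
By part~2 of that lemma, a nonzero off-diagonal entry has $\delta\ge1$. Together
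with \eqref{eq:tail}, we get
\[
\norm{\Sigma_AD\Sigma_A-D}_\circ\le C_Lb\,\norm D_\circ\le\tfrac a2\norm D_\circ.
\]
Under the hypothesis of (H5) this forces $\norm D_\circ\le2$, and both conclusions
follow.
\end{proof}

\section*{Appendix B\quad Calculation of the Bias in an Amplifier}

In this appendix $\Gamma_0$, $V_0$, $S$ and $\cS$ refer to a single amplifier.

Let $\Gamma\in\cS$ be a parameter. Integrating out a tag changes only the entries
among its two neighbors, which are linked. So the core block of $V(\Gamma)$ is the
moment matrix of a \emph{core parameter}, which is again supported on $S$. The core
parameter of $\Gamma_0$ vanishes on the links. We write a general core parameter as
this one plus $D=\diag(D_A,D_B)$ inside the blocks and $-E$ on the links. When
$\cA$ consists of covariates, $D_A=0$.

Put $P=(\Sigma^{-1}+D)^{-1}=\diag(P_A,P_B)$. For a block of covariates we have
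exactly
\[
V_{AA}=P_A,\qquad V_{AB}=P_AEP_B,\qquad V_{BB}=P_B+P_BE^TP_AEP_B.
\]
For a block of responses, the Neumann series gives the same formulas with errors
$O(\norm E^2)$, $O(\norm E^3)$ and $O(\norm E^4)$. No edge joins the two trees, so
$(P_B)_{oo'}=0$. Put $\zeta=\norm D+\norm E^2$. For small $\zeta$ we obtain, in both
cases,
\begin{align}
\diag(V_{AA},V_{BB})&=\Sigma-\Sigma D\Sigma+O(\norm D^2+\norm E^2),\label{eq:exp1}\\
V_{AB}&=\Sigma_AE\Sigma_B+O(\norm E\zeta),\label{eq:exp2}\\
V_{oo'}&=(\Sigma_BE^T\Sigma_AE\Sigma_B)_{oo'}+O(\norm E^2\zeta).\label{eq:exp3}
\end{align}
The errors are in spectral norm. We have used $\norm{\Sigma-I}=O(a)$, which is a
case of
\begin{equation}\label{eq:spectrum}
\norm{V_0-I}=O(a).
\end{equation}
To see \eqref{eq:spectrum}, regress each tree variable on its parent and each tag
on its two neighbors. The matrix of coefficients has norm at most $(2+\sqrt2)a$.
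The residuals, the roots and the input block together have second moment matrix
$I+O(a)$.

\begin{lemma}[Response within blocks]\label{lem:within}
If $\norm{(\Sigma D\Sigma)_S}_\infty\le1$, then all other entries of
$\Sigma D\Sigma$ are $O(a)$, and $\norm D=O(q)$.
\end{lemma}

\begin{proof}
For $\cA$ this is (H5). For a tree we use the standard formulas for decomposable
models (Lauritzen 1996). If $P^{-1}$ is supported on the tree, then along any path
$u_0,\dots,u_k$,
\begin{equation}\label{eq:path}
P_{u_0u_k}=\prod_{i=1}^kP_{u_{i-1}u_i}\Big/\prod_{i=1}^{k-1}P_{u_iu_i}.
\end{equation}
Moreover, $P^{-1}$ is the sum of the inverses of the $2\times2$ edge blocks of $P$,
padded with zeros, minus the diagonal matrix with entries $(\deg u-1)/P_{uu}$.

Differentiate both formulas at $P=\Sigma$, where the derivative of $P$ is
$-\Sigma D\Sigma$. For $k\ge2$ the first gives the bound
$ka^{k-1}+(k-1)a^k=O(a)$. The second shows that $D$ has entries $O(1)$ on the edges
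and $O(q)$ on the diagonal.
\end{proof}

\begin{lemma}[Response across links]\label{lem:links}
Let $E$ be supported on $\cL$, and put $W=\Sigma_AE\Sigma_B$.
\begin{enumerate}
\item If $\norm{W_\cL}_\infty\le1$, then all other entries of $W$ are $O(a)$, and
$\norm E=O(q\sqrt m)$.
\item If all entries of $W_\cL$ lie in $[1-a,1+a]$, then
$(\Sigma_BE^T\Sigma_AE\Sigma_B)_{oo'}\ge g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for every $\omega\ge0$ and $u\in\cT$,
\begin{equation}\label{eq:treesum}
\sum_{j\in\cJ,\,j\ne u}\omega(j)\Sigma_{ju}\le3a\norm\omega_\cT.
\end{equation}
Group the terms by the last common ancestor $t$ of $j$ and $u$. For each $k\ge1$
there is at most one such $t$ lying $k$ levels above $\cJ$. Its terms have
$\Sigma_{ju}\le\Sigma_{jt}=a^k|\cJ(t)|^{-1/2}$, so they total at most
$a^k\norm\omega_\cT$. The only other possibility is that $u$ lies strictly below
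$j$. That term is at most $\rho\,\omega(j)\le a\norm\omega_\cT$. This proves
\eqref{eq:treesum}.

The columns of $W$ in one tree depend only on the columns of $E$ in that tree, so
we treat $\cT$. Let $e_I$ and $e_R$ be the largest absolute entries of $E$ in the
rows $\cI$ and $\cR$. Put $e=\max\{e_I/\sqrt q,e_R\}$ and $T=\Sigma_AE$. The columns
of $T$ vanish except at $\cJ$ and at the leaves, and
\[
|T_{vj}|\le e\sqrt q\,\phi_v(j),\qquad
|T_{v,(j,k,l)}|\le e\sum_{r\in\cR_{jl}}|\Sigma_{vr}|.
\]

In the sum $W_{vu}=\sum_wT_{vw}\Sigma_{wu}$, consider the leaves $w\ne u$ below a
vertex $j\ne u$ of $\cJ$.
\begin{itemize}
\item If $u$ is not below $j$, then $\Sigma_{wu}=\rho^2\Sigma_{ju}$. These leaves
contribute at most $ea^2\psi_v(j)\Sigma_{ju}$.
\item If $u$ is below $j$, then for each $l$ the sum of $\Sigma_{wu}$ over
$w=(j,k,l)\ne u$ is at most $\rho+q\rho^3\le2\rho$. These leaves contribute at most
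$2\rho e\psi_v(j)\le6ae$.
\end{itemize}
By \eqref{eq:treesum} and (H3), it follows that
\[
W_{vu}=T_{vu}+\one\{u\in\cJ\}\,\rho^2\sum_{\text{leaves }w\text{ below }u}T_{vw}+O(ae).
\]
The middle term is at most $a^2\psi_v(u)e$ in size. Now (H1)--(H3) give
\begin{align}
W_{vu}&=O(ae)&&\text{if }v\not\sim u,\label{eq:W1}\\
W_{rw}&=E_{rw}+O(ae)&&\text{if }r\sim w,\ r\in\cR,\label{eq:W2}\\
W_{ij}&=E_{ij}+\rho^2\sum_{r\in\cR_j}\Sigma_{ir}\sum_{w\text{ below }j}E_{rw}
+O(ae_I+ae)&&\text{if }i\sim j,\ i\in\cI.\label{eq:W3}
\end{align}
The double sum in \eqref{eq:W3}, with its factor $\rho^2$, is at most
$3a^2\sqrt q\,e$ in size. Hence $e\le\norm{W_\cL}_\infty+O(ae)$, and so
$e\le2\norm{W_\cL}_\infty$. The matrix $E$ has at most $q$ nonzero entries in each
column and $2m$ in each row. Together with \eqref{eq:W1}, this proves part~1.

In part~2 we have $e\le3$, and \eqref{eq:W2} gives $E_{rw}=1+O(a)$. Each
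$r\in\cR_j$ has $q$ links below $j$. By (H4), the middle term in \eqref{eq:W3} is
therefore $-a^2\kappa\{1+O(a)\}$. Taking the maximum over links in \eqref{eq:W3}
shows that $e_I=O(1+a^2\kappa)$, and then
\[
E_{ij}=(1+a^2\kappa)\{1+O(a)\}\qquad\text{for all }i\sim j.
\]
The same holds in $\cT'$. Let $F$ and $F'$ be the columns $o$ and $o'$ of
$E\Sigma_B$. They agree entrywise up to factors $1+O(a)$, so (H1) gives
$F^T\Sigma_AF'\ge\norm F^2/2$. Since $\Sigma_{jo}=a^s|\cJ|^{-1/2}$ and
$|\cI|=q|\cJ|/m$,
\[
\norm F^2\ge\frac12\,|\cI|\,\frac{(a^2\kappa\,m\,a^s)^2}{|\cJ|}=2g.\qedhere
\]
\end{proof}

\begin{lemma}[Incoherence]\label{lem:incoherence}
An amplifier satisfies Assumptions~\ref{as:degree}--\ref{as:eigen} with
$\gamma=8q$, $h=8m$, the prescribed $\alpha$, and $M=2$.
\end{lemma}

\begin{proof}
A tree vertex has at most $q+1$ neighbors in its tree, $q$ links and $q$ tags. An
element of $\cA$ has at most $2m$ links and $2m$ tags. In the block of responses,
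where $m=q$, it has at most $2q+1$ further neighbors. This gives the degrees, and
\eqref{eq:spectrum} gives the eigenvalues.

Let $\Delta\in\cS$ satisfy $\norm{(H_0\Delta)_S}_\infty\le1$, so that
$\norm{\dot V_S}_\infty\le1$. By \eqref{eq:exp1}, \eqref{eq:exp2} and
Lemmas~\ref{lem:within} and~\ref{lem:links}, all other entries of $\dot V$ in the
core are $O(a)$.

Let $y$ be a tag, and let $N$ be the set of its two neighbors. For every parameter
in $\cS$ and every $v\notin N\cup\{y\}$,
\[
V_{yv}=\beta V_{Nv},\qquad \beta=V_{yN}V_{NN}^{-1}.
\]
At $\Gamma_0$ we have $\beta=O(a)$, $\dot\beta=O(1)$ and, by \eqref{eq:spectrum},
$V_{Nv}=O(a)$. So $\dot V_{yv}=O(a)(1+\norm{\dot V_{Nv}})$. Apply this first to $v$
in the core and then to tags $v$. It follows that
$\norm{(H_0\Delta)_{\bar S}}_\infty=O(a)$, which is at most $1-\alpha$ for small
$a$.
\end{proof}

When $d=0$, the matrix identities and bounds behind Lemma~\ref{lem:incoherence}
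remain valid for directions that are not symmetric. So the example of
Theorem~\ref{thm:glasso} also satisfies the incoherence condition in the Kronecker
product form of Ravikumar et al.\ (2011).

\begin{lemma}[Excluded penalties]\label{lem:window}
Let $2a^{-2}/g\le\lambda\le q^{-2}m^{-4/5}$. No parameter $\Gamma\in\cS$ satisfies
both
\[
\norm{V(\Gamma)-V_0}_\infty\le a^{-2}\lambda
\qquad\text{and}\qquad
|V(\Gamma)_{xw}-\lambda|\le a\lambda/2\ \text{ on all links.}
\]
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ does, and let $U$ be the core block of $V(\Gamma)-V_0$.
Consider the linear map
\[
\Psi(D,E)=\big(-(\Sigma D\Sigma)_S,\ (\Sigma_AE\Sigma_B)_\cL\big).
\]
It is injective by Lemmas~\ref{lem:within} and~\ref{lem:links}, and hence
bijective. Put $\mu=q^{-2}m^{-11/20}$. Let $\mathbb K$ be the compact convex set of
pairs $(D,E)$ for which the first component of $\Psi$ has entries in $[-\mu,\mu]$
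and the second has entries in $[(1-a)\lambda,(1+a)\lambda]$. On $\mathbb K$ the two
lemmas give
\[
\norm D=O(q^{-1}m^{-11/20}),\qquad
\norm E=O(q\sqrt m\,\lambda)=O(q^{-1}m^{-3/10}),\qquad
\zeta=O(q^{-1}m^{-11/20}).
\]

Let $\mathrm{Rem}(D,E)$ collect the remainders in \eqref{eq:exp1} and
\eqref{eq:exp2}. Since $m\ge q_0$ is large, the first remainder is
$O(q^{-2}m^{-3/5})\le\mu/2$ and the second is $O(\lambda m^{-1/20})\le a\lambda/2$.
Also $a^{-2}\lambda\le\mu/2$. Therefore
\[
(D,E)\mapsto\Psi^{-1}\{U_S-\mathrm{Rem}(D,E)_S\}
\]
maps $\mathbb K$ continuously into itself, and it has a fixed point by Brouwer's
theorem. The moment matrix of this fixed point agrees with $V(\Gamma)$ on the core
part of $S$. By the uniqueness statement after \eqref{eq:gradient}, the fixed point
is the core parameter of $\Gamma$.

Part~2 of Lemma~\ref{lem:links}, applied to $E/\lambda$, and \eqref{eq:exp3} now
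give
\[
V(\Gamma)_{oo'}\ge g\lambda^2-\lambda\ge(2a^{-2}-1)\lambda>a^{-2}\lambda.
\]
Since $V_{0,oo'}=0$, this is a contradiction.
\end{proof}

\section*{Appendix C\quad Proofs of the Theoretical Results}

\begin{lemma}[Control of noise]\label{lem:noise}
There is an absolute constant $C_0\ge1$ such that, if $n\ge\log(p+d)$, then with
probability at least $1-1/(p+d)$,
\[
|V_{n,uv}-V_{0,uv}|\le C_0\sqrt{V_{0,uu}V_{0,vv}\log(p+d)/n}
\qquad\text{for all }u,v.
\]
\end{lemma}

\begin{proof}
Each difference is a sum of at most two centered Gaussian variables of variance at
most $V_{0,uu}V_{0,vv}/n$ and, for two responses, a centered average of $n$
independent products of Gaussian errors. Apply the Gaussian tail bound, Bernstein's
inequality and a union bound.
\end{proof}

The next lemma takes the place of the usual operator norm assumptions.

\begin{lemma}[Control of parameters by moments]\label{lem:column}
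Suppose that Assumptions~\ref{as:degree} and~\ref{as:eigen} hold. Let
$\Delta\in\cS$ have columns $\Delta_j$.
\begin{enumerate}
\item $\max_j\norm{\Delta_j}\le M^2\gamma\norm{H_0\Delta}_\infty$ and
$\norm\Delta\le M^2\gamma\sqrt h\,\norm{H_0\Delta}_\infty$.
\item If $u=\norm{V(\Gamma_0+\Delta)-V_0}_\infty\le1/(2M\gamma)$, then
$\max_j\norm{\Delta_j}\le2M^2\gamma u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:identity} in any direction $\Delta$ gives
\begin{equation}\label{eq:linear}
V_0\Delta=-\dot V\,\Gamma_0.
\end{equation}
By \eqref{eq:identity}, the column $\Gamma_{0,j}$ is a column of $V_0^{-1}$, so its
norm is at most $M$. Both $\Gamma_{0,j}$ and $\Delta_j$ have at most $\gamma$
nonzero entries. Hence
\[
M^{-1}\norm{\Delta_j}^2\le\Delta_j^TV_0\Delta_j=-\Delta_j^T\dot V\,\Gamma_{0,j}
\le M\gamma\norm{\dot V}_\infty\norm{\Delta_j}.
\]
Since $\norm{\dot V}_\infty\le\norm{H_0\Delta}_\infty$, the first bound follows.
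Each row of $\Delta$ has at most $h$ nonzero entries, so the Cauchy--Schwarz
inequality gives $\norm{\Delta x}^2\le h\sum_jx_j^2\norm{\Delta_j}^2$. This proves
the second bound.

For part~2, put $U=V(\Gamma_0+\Delta)-V_0$. By \eqref{eq:identity},
$(V_0+U)\Delta=-U\Gamma_0$. Also
$\Delta_j^T(V_0+U)\Delta_j\ge(1/M-\gamma u)\norm{\Delta_j}^2$, so the same argument
applies.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
We use the witness and fixed point scheme of Ravikumar et al.\ (2011), with the
ball measured in moments instead of parameters. Put $G_0=\nabla l(\Gamma_0)$. By
\eqref{eq:gradient} and Lemma~\ref{lem:noise}, the choice $C_1=16C_0M/\alpha$ gives
$\norm{G_0}_\infty\le\alpha\lambda/8$ with the stated probability.

Let $R(\Delta)=\nabla l(\Gamma_0+\Delta)-G_0-H_0\Delta$. The blocks of $V$ are sums
of products of $S_{xx}$, $\Theta$, $\Theta^T$ and $\Lambda^{-1}$. When
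$\norm\Delta\le1/(2M)$, each factor has norm at most $2M$. Taylor's formula
therefore gives
\[
\norm{R(\Delta)}_\infty\le\norm{R(\Delta)}\le C_M\norm\Delta^2,
\]
where $C_M$ depends only on $M$.

Let $\mathbb B=\{\Delta\in\cS:\norm{(H_0\Delta)_S}_\infty\le2\lambda\}$. By
Assumption~\ref{as:incoherence}, $\norm{H_0\Delta}_\infty\le2\lambda$ on
$\mathbb B$. By Lemma~\ref{lem:column},
$\norm\Delta\le2M^2\gamma\sqrt h\,\lambda$ there. If $c_1$ is small, this is at most
$1/(2M)$, and
\[
\norm{R(\Delta)}_\infty\le4C_MM^4\gamma^2h\lambda^2\le\alpha\lambda/8
\qquad\text{on }\mathbb B.
\]

Let $\tilde\Gamma$ minimize the penalized objective over $\cS$. Then
$\nabla l(\tilde\Gamma)_S=-\lambda Z$ for some $Z$ with $\norm Z_\infty\le1$. The
map
\[
\Delta\mapsto-H_{0,SS}^{-1}\{\lambda Z+(G_0+R(\Delta))_S\}
\]
sends $\mathbb B$ into itself, so it has a fixed point $\Delta$. This point
satisfies $\nabla l(\Gamma_0+\Delta)_S=-\lambda Z$. Strict convexity gives
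$\tilde\Gamma=\Gamma_0+\Delta$. Moreover,
\[
\norm{\nabla l(\tilde\Gamma)_{\bar S}}_\infty
\le(1-\alpha)(\lambda+\alpha\lambda/4)+\alpha\lambda/4<\lambda.
\]
Hence $\hat\Gamma=\tilde\Gamma$, which is part~1. Part~2 follows from
Lemma~\ref{lem:column}. Part~3 follows from parts~1 and~2 if $2M^2c_1<1$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
\emph{The model.} Take $q_0$ to be a power of two. Let $q_*$ and $m_*$ be the
largest powers of two not exceeding $\gamma/8$ and $h/8$. Form a sequence of pairs
$(q,m)$ as follows. Start at $(q_0,q_0)$, double both entries until $(q_*,q_*)$ is
reached, and then double $m$ until $(q_*,m_*)$ is reached. Put $t_0=q_0^{-14/5}$ and
$M=5C_0a^{-3}$. The model is the direct sum of the following components, with
$S_{xx}$ block diagonal.
\begin{enumerate}
\item[(a)] For each pair, one amplifier with the block of Section~\ref{sec:plane}.
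\item[(b)] A chain $x-y_1-y_2$ of one covariate and two responses, with unit second
moments and $V_{0,xy_1}=V_{0,y_1y_2}=a$.
\item[(c)] One covariate and one response, with unit second moments and cross
moment $t_0/2$.
\item[(d)] Isolated responses of variance $M$, which bring the total to $p$.
\end{enumerate}

An amplifier has at most $6q^4m^2$ responses and $2q^4m$ covariates. Summing over
the pairs shows that $d\le\gamma^4h\le p$, and that (d) has at least $p/2$ members.
The assumptions can be checked one component at a time. For (a) they hold by
Lemmas~\ref{lem:plane} and~\ref{lem:incoherence}. For (b), incoherence follows by
differentiating \eqref{eq:path}. The other cases are immediate. For large
$\gamma_0$, every edge has size at least $a^2/\sqrt{\gamma h}$.

\emph{The excluded intervals.} Here
$s=\lceil\log_q(qm^2)\rceil\le4\log m/\log q$. By \eqref{eq:gain}, there is a
constant $C_a$ depending only on $a$ such that
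\begin{equation}\label{eq:gainbound}
g\ge q^2m^{1-C_a/\log q}\ge q^2m^{9/10}.
\end{equation}
So in each interval of Lemma~\ref{lem:window}, the left end is at most one eighth
of the right end. From one pair to the next, the right end decreases by a factor of
at most eight. The intervals therefore cover $[2a^{-2}/g_*,t_0]$, where $g_*$ is
the gain of the last amplifier.

\emph{The random event.} Put $\nu=3C_0\sqrt{\log p/n}$. Since $n\ge\gamma\log p$,
we have $\nu\le\min\{a,t_0/2\}$ for large $\gamma_0$. On the event of
Lemma~\ref{lem:noise}, all entries of $V_n-V_0$ within (a)--(c) are at most $\nu$
in size.

Fix a response $u$ in (d). We have $V_{n,uu}\ge M/2$ except with probability
$e^{-n/16}$. Given the observations of $u$, the entries $V_{n,uv}$ for the other
$v$ in (d) are independent $\mathrm N(0,MV_{n,uu}/n)$. Hence, with probability at
least $1-1/p$,
\begin{equation}\label{eq:noisefloor}
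\max_v|V_{n,uv}|\ge M\sqrt{\log p/(2n)}\ge a^{-3}\nu.
\end{equation}
We work on the intersection of these two events. It does not depend on the tuning
parameters.

\emph{Part 1.} Suppose that $\hat\Gamma$ recovers the signed graph. Write
$\hat V=V(\hat\Gamma)$ and $\lambda=\lambda_3/2$. By \eqref{eq:kkt} and
\eqref{eq:noisefloor}, $\lambda_2\ge a^{-3}\nu$.

In component (b) the signs imply $\hat V_{y_1y_2}>0$. So \eqref{eq:kkt} and
\eqref{eq:path} give
\[
a^2-\lambda-\nu\le\hat V_{xy_2}
=\frac{\hat V_{xy_1}\hat V_{y_1y_2}}{\hat V_{y_1y_1}}
\le\frac{(a+\nu)(a+\nu-\lambda_2)}{1-\nu}\le a^2+\nu-a\lambda_2.
\]
Thus $\lambda\ge a\lambda_2-2\nu\ge a\lambda_2/2$. It follows that
\begin{equation}\label{eq:ratios}
\nu\le a\lambda/2,\qquad\max\{\lambda,\lambda_2\}+\nu\le a^{-2}\lambda.
\end{equation}

In component (c) the fitted cross moment is positive and at most
$t_0/2+\nu-\lambda$. So $\lambda\le t_0$. On the other hand, if
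\begin{equation}\label{eq:nsmall}
n\le\tfrac14a^4g_*^2\log p,
\end{equation}
then $\lambda\ge\nu\ge2a^{-2}/g_*$. In that case $\lambda$ lies in the excluded
interval of some amplifier. By \eqref{eq:kkt} and \eqref{eq:ratios}, the block of
$\hat\Gamma$ on this amplifier satisfies both conditions of
Lemma~\ref{lem:window}, a contradiction.

Finally, $q_*\ge\gamma/16$, $m_*\ge h/16$ and $h^{1/\log\gamma}\ge\exp(1)$. By
\eqref{eq:gainbound}, the upper bound on $n$ in the theorem implies
\eqref{eq:nsmall} when $C_2$ is large.

\emph{Part 2.} Suppose that $\hat\Gamma\in\cS$. By \eqref{eq:kkt} and
Lemma~\ref{lem:noise},
\[
\norm{\hat V-V_0}_\infty\le(1+2C_0M)\,c_2\gamma^{-3/2}h^{-1/2}.
\]
For small $c_2$, part~2 of Lemma~\ref{lem:column} gives
$\norm{\hat\Gamma-\Gamma_0}_\infty<a^2/\sqrt{\gamma h}$. Then $\hat\Gamma$ recovers
the signed graph, contrary to part~1.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:glasso}.}
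Take $\eta=\epsilon/70$ and repeat the preceding construction with three changes.
In (a), use the block of Section~\ref{sec:cayley} with $q=m=q_0,2q_0,\dots,q_*$.
Omit (b). In (c), let both variables be responses.

The assumptions hold by Lemmas~\ref{lem:cayley} and~\ref{lem:incoherence}. For
large $\gamma_0$, all edges have size at least $a^2/\gamma$. An amplifier has
$O(q^{42L+4})$ variables. So (d) has at least $p/2$ members if
$p\ge\gamma^{C_3/\epsilon}$ with $C_3$ large.

The depth $s=42L+1$ does not depend on $q$. For large $q_0$, \eqref{eq:gain}
therefore gives
\[
g=\tfrac14a^{2s+4}q^{3-6\eta}\ge q^{3-\epsilon/10}\ge q^2m^{9/10}.
\]
Hence the excluded intervals again cover $[2a^{-2}/g_*,t_0]$. The condition
$n\le\gamma^{6-\epsilon}\log p$ implies \eqref{eq:nsmall} for large $\gamma_0$.

Work on the same event as before, and suppose that the signed graph is recovered
with $\lambda=\lambda_2$. By \eqref{eq:noisefloor}, $\nu\le a^3\lambda$, so
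\eqref{eq:ratios} holds. Component (c) gives $\lambda\le t_0$, and
\eqref{eq:nsmall} gives $\lambda\ge2a^{-2}/g_*$. This contradicts
Lemma~\ref{lem:window}. The claim about false edges follows from part~2 of
Lemma~\ref{lem:column}, as in the preceding proof.\qed

\end{document}
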